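# Optimum Transmission Windows for EPONs with a Small Fraction of Malicious Users: The Price of Isolation in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—A limit on the transmission window (TW) is the usual way to protect the disciplined users of an Ethernet passive optical network (EPON) from malicious ones. This paper determines how much protection any choice of TWs can give in heavy traffic. We consider $N$ users polled cyclically with guard time $G$ and no propagation delay. A known number $h$ of unidentified users send arbitrary traffic. The others send Poisson traffic at equal rates, with bounded packet lengths of mean 1 and second moment $\nu$. Delay is measured by the expected backlog of the disciplined users per unit of their load, at the worst time under the worst attack.

Let the load $\rho$ tend to 1, and then let $h/N\to0$ with $G$ bounded. We prove that the least achievable delay, multiplied by $1-\rho$, is $a+(1+o(1))ax$ whenever $ax\to\infty$, where

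$$a=\frac{(3N-1)G}{2},\qquad x-\ln(1+x)=\frac{\nu h^2\ln(N/h)}{2aN}.$$

A leaky bucket whose leak rate grows with its content attains this value. Under gated-limited service with any fixed TW size, the excess over $a$ is larger by an unbounded factor. For one malicious user and fixed $G$ it is at least of order $\sqrt N$, whereas the optimum is of order $\sqrt{\ln N}$.

## I. Introduction

The upstream channel of an EPON is shared by $N$ optical network units (ONUs). Each ONU reports its backlog to the optical line terminal (OLT), which grants it a TW in the next polling cycle. Gated service grants every request in full. This uses the channel efficiently, but it allows one user to capture it. Gated-limited service prevents the capture by granting at most $M$ packets per cycle [1], [2].

Huang, Ye, Lee and Hu [1] asked how to choose $M$ so that disciplined users keep a small delay while malicious users are restrained. They proposed the smallest $M$ that a Chernoff bound shows to be rarely exceeded when every user is disciplined. That criterion does not involve the delay during an attack, and it takes the fixed limit for granted. The underlying question therefore remains: what is the smallest delay that can be guaranteed to the disciplined users, and which TWs achieve it? We answer it in heavy traffic, when the malicious users are a small fraction of the population.

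### A. Previous Works Related to Limited Service and User Isolation

The mean delay of a gated EPON is known exactly [3]. The work in a polling system is tied to its switchover times by the pseudo-conservation laws of Boxma and Groenendijk [4]. Coffman, Puhalskii and Reiman [5] showed that in heavy traffic switchovers produce a drift inversely proportional to the work. Our counting of guard times is a sample-path form of these two ideas. Service limits were optimized in [6], and analyzed in heavy traffic and for many queues in [7] and [8]. In all of these works the traffic has a prescribed law.

Fair queueing [9], [10] protects a user against arbitrary competitors by reserving a share of the link. Clark, Shenker and Zhang [11] pointed out that such isolation conflicts with the low delay obtained by sharing. The leaky bucket [12] restricts each source instead, and the mean delay of independent regulated sources was bounded in [13]. These works analyze particular mechanisms.

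On the attacker's side, Soltani et al. [14] showed that on the order of $\sqrt{\lambda T}$ packets can be hidden in a Poisson stream of rate $\lambda$ and duration $T$ by raising its rate slightly. Jiang, Nain and Towsley [15] studied covert use of a queue. Our attack uses the rate perturbation of [14], but it need not be covert. It only has to hide which users are responsible. The resulting factor $\sqrt{\ln(N/h)}$ is familiar from robust mean estimation [16].

We know of no earlier result that identifies the best delay achievable against malicious users over all ways of choosing the TWs.

### B. Our Approach and Contributions

We treat the choice of TWs as a game against $h$ malicious ONUs, with the worst-time delay defined in Section III as the payoff. Our contributions concern the limit $\rho\to1$.

1. For small $h/N$, we prove a lower bound for every window rule, even one that knows all future arrivals. The attack does not need to observe the network.
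2. For small $h/N$, we construct a rule that keeps one counter per ONU and bound its delay, even against attackers who know all future arrivals. The two bounds give the excess delay with its exact leading constant when $h/N\to0$, $G$ is bounded and the scaled excess $ax$ diverges.
3. In the same regime, we prove that every fixed TW size has an excess delay larger by a factor of order at least $\sqrt{N/(h\ln(N/h))}$.

Section II describes the polling process and explains the formula. Section III states the model and proves the lower bound. Section IV presents the optimum rule and compares it with gated-limited service. Section V concludes the paper.

## II. Motivation and Overview

Time is measured in mean packet transmission times, and data by the time needed to send it. Slot $n\ge1$ occupies $(T_{n-1},T_n]$ and belongs to ONU $n \bmod N$, where $T_n=0$ for $n\le0$. It consists of a guard time $G>0$ followed by a TW, and the ONU issues its REPORT at $T_n$. Only packets covered by the REPORT at $T_{n-N}$ can be sent in slot $n$.

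We use the following notation.

- $\mathcal B,\ \mathcal D$: the sets of malicious and disciplined ONUs, with $|\mathcal B|=h\ge1$
- $\varepsilon=h/N$ and $L=\ln(1/\varepsilon)$
- $\lambda=\rho/N$: the subscribed rate of an ONU, and $\delta=1-\rho$
- $A_i(t)$: the data that has arrived at ONU $i$ by time $t$
- $Q_i(t)$: the data at ONU $i$ not yet sent at time $t$
- $\Gamma(t)$: the overhead, that is, the time in $(0,t]$ during which no data is sent
- $a=(3N-1)G/2$ and $\varphi(x)=x-\ln(1+x)$

Increments over an interval $I=(s,t]$ are written $A_i(I)$ or $A_i(s,t]$. Define $x>0$ and the *price of isolation* $P$ by

$$a\varphi(x)=\Psi:=\frac{\nu h^2L}{2N},\qquad P=ax. \tag{1}$$

With no malicious users, the mean waiting time under gated service is $[\rho\nu+(3N-\rho)G]/(2\delta)$ [3], which is asymptotic to $(a+\nu/2)/\delta$. We will show that protection adds about $P/\delta$.

The following heuristic, on which no proof relies, explains (1). A packet waits through about $3N/2$ guard times. Hence a total backlog $z$ goes with an overhead fraction $a/z$. If the attackers together exceed their subscriptions at rate $u(t)$, then

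$$z'=u-\delta+a/z. \tag{2}$$

Raising $z$ from its equilibrium $a/\delta$ to $(1+x)a/\delta$ requires $\frac12\int u^2dt\ge2a\varphi(x)$, the quasi-potential of (2) in the sense of [17]. The traffic of each attacker then has log-likelihood ratio about $\frac{N}{2\nu h^2}\int u^2dt$. While this stays below $L$, more than $h$ disciplined users look equally suspicious by chance. Holding back the suspects then hurts mostly disciplined users. Equating the two quantities gives (1).

## III. Modeling of EPONs with Malicious Users

We make the following assumptions.

- **A1.** Disciplined ONUs receive independent Poisson streams of rate $\lambda$. Their packet lengths are i.i.d. copies of $X\le X_{\max}$, with $E[X]=1$ and $E[X^2]=\nu$. The law of $X$ is fixed.
- **A2.** An *attack* consists of a fixed set $\mathcal B$ and arrival processes for its members. These are locally finite, with packet lengths at most $X_{\max}$. They may depend on the entire traffic of the disciplined users.
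- **A3.** A *window rule* selects the packets sent in each TW, and may also leave time unused. It may be randomized. It may use the parameters, including $h$, and the past arrivals at all ONUs, but it is not told $\mathcal B$.
- **A4.** The buffers are infinite and initially empty, and propagation delay is neglected.

The *guaranteed delay* of a rule is

$$W=\sup_{\text{attacks}}\ \sup_{t\ge0}\ \frac{E\big[\sum_{i\in\mathcal D}Q_i(t)\big]}{(N-h)\lambda}, \tag{3}$$

and $W^*$ is its infimum over all rules. In a stationary system, Little's law identifies the ratio in (3) with the mean delay of disciplined data. The supremum over $t$ requires the guarantee to hold during an attack, and not only on average over an unlimited horizon.

Throughout the proofs, $\gamma\in(0,1/100]$ is fixed and $\varepsilon\le\varepsilon_0(\gamma)$, where $\varepsilon_0$ is small and depends only on $\gamma$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with $N,h,G,\gamma$ fixed. They denote deterministic bounds, uniform over rules, attacks and time.

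### A. Counting the Guard Times

For $t\in(T_{n-1},T_n]$, let $m\in\{n,\dots,n+N-1\}$ be the slot of ONU $i$, and put $c_i(t)=m+N-n$.

**Lemma 1.**

(a) If $t\in[T_{n-1},T_n]$, all data sent in $(t,T_{n+N-1}]$ has been reported by time $t$.

(b) A packet arriving at ONU $i$ at time $t\in(T_{n-1},T_n]$ waits through the guard times of the next $c_i(t)$ slots. These *compulsory guards* are over by $T_{n+2N-1}$.

(c) We have $c_i\le2N-1$ and $G\sum_ic_i(t)=Na$. The total variation of $c_i$ on an interval $I$ is $O(\Gamma(I)+1)$.

*Proof.* Slots $n,\dots,n+N-1$ use REPORTs issued by $T_{n-1}$, which gives (a). The packet in (b) is reported no earlier than $T_m$, so it is sent no earlier than slot $m+N$. For (c), the values $c_i(t)$ are a permutation of $N,\dots,2N-1$. They are constant on each slot, and at most $\Gamma(I)/G+2$ slots meet $I$. ∎

Put $\tau=\delta^{-3/2}$ and $\eta=\delta^{-7/8}$, so that

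$$1\ll\delta\tau\ll\eta\ll1/\delta\ll\tau\ll1/\delta^2 .$$

Call $I_k=(k\tau,(k+1)\tau]$ the $k$th *frame*. It is *regular* for ONU $i$ if $|A_i(s,t]-\lambda(t-s)|\le\eta$ on all its subintervals. For a disciplined ONU, Bernstein's maximal inequality bounds the probability of failure by $O(\exp(-c\delta^{-1/4}))$ for some $c>0$. By the Cauchy–Schwarz inequality, this failure contributes less than any power of $\delta$ to the mean of a variable whose second moment is polynomial in $1/\delta$.

If a nondecreasing $S$ satisfies $|S(s,t]-\lambda(t-s)|\le3\eta$ on the subintervals of $I$, integration by parts gives

$$\Big|\int_If\,dS-\lambda\int_If\,dt\Big|\le3\eta\,\big(\sup_I|f|+\mathrm{TV}_I(f)\big), \tag{4}$$

where TV denotes total variation.

The next lemma says that no rule has a smaller overhead than (2) assumes. It also says that a rule pays additional overhead if it concentrates the backlog on a few suspects. Write $Q=\sum_iQ_i$ and $A=\sum_iA_i$.

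**Lemma 2.** Let $0\le\pi_i\le\kappa\le1$ with $\sum_i\pi_i=h$, and let $\delta z$ lie in a fixed compact subset of $(0,\infty)$. For a frame $I=(t_0,t_1]$, define

$$b=\frac1\tau\int_I\sum_i\pi_iQ_i(t)\,dt,\qquad \chi=\frac{\Gamma(I)}\tau-\frac{2a}z+\frac{aQ(t_0)}{z^2}.$$

If $I$ is regular for all ONUs, then under every rule

$$\chi\ge-o(\delta),\qquad b\le12\varepsilon z+\frac{40\kappa z^2}{a}\chi+o(1/\delta). \tag{5}$$

On any frame, (5) holds with the two error terms replaced by $O(\delta)$ and $O(1/\delta)+A(I)$.

*Proof.* Let $q=Q(t_0)$. The last assertion follows from $z^2\chi/a\ge q-2z$ and $b\le\kappa(q+A(I))$.

Now let $I$ be regular, so that $Q\le q+N\eta+\Gamma(I)$ on $I$. Note that $z^2/(a\tau)\to\infty$ and $z^2\eta/\tau\gg z$. Hence, if $\Gamma(I)>\eta$ or $q>4z$, then $z^2\chi/a\ge\Gamma(I)+q/2$. In this case $\chi\ge0$ and $b\le2\kappa z^2\chi/a+N\eta$, which proves (5).

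It remains to treat $\Gamma(I)\le\eta$ and $q\le4z$. Put $C=q+(N+3)\eta$. By Lemma 1(a), if $t\in[T_{n-1},T_n]$ and $t_0\le t\le t_1-C$, then $T_{n+N-1}<t+C$. This has two consequences.

- Every subinterval of $I$ of length $C$ contains $N-1$ complete guard times.
- For $t\in[t_0,t_1-2C]$, every packet that has arrived by $t$ finishes its compulsory guards by $t+2C$.

Let $J(s)$ be the backlog at time $s$ of the packets whose compulsory guards are over. Let $H$ be the integral of $J$ over the guard times in $I$. Integrating $Q\le C$ over the same guard times, and using Lemma 1 and (4), we obtain

$$
\begin{aligned}
C\,\Gamma(I)&\ge G\sum_i\int_{(t_0,t_1-2C]}c_i\,dA_i+H\\
&\ge\rho a(\tau-2C)-O\big(\eta(\Gamma(I)+1)\big)+H .
\end{aligned}
$$

Thus $C'\Gamma(I)\ge(1-o(1))a\tau+H$, where $C\le C'=q+O(\eta)$. Since $1/C'\ge2/z-C'/z^2$, this gives

$$\chi\ge\frac{H}{\tau C'}-o(\delta), \tag{6}$$

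and hence the first part of (5).

For the second part, take $t\in I$ with $t\ge t_0+3C$. The packets that arrived in $(t-3C,t]$ contribute at most $3\varepsilon C+h\eta$ to $\sum_i\pi_iQ_i(t)$. Every older packet still present is counted in $J$ throughout $N-1$ guard times in $(t-C,t]$. Therefore the integral over $t$ of the older backlog is at most $CH/((N-1)G)\le2CH/a$. The first $3C$ time units of the frame contribute at most $3C^2/\tau=o(1/\delta)$ to $b$. Consequently

$$b\le3\varepsilon C+\frac{2\kappa CH}{a\tau}+o(1/\delta).$$

Now apply (6), together with $C\le4z+O(\eta)$ and $2CC'\le40z^2$. ∎

### B. A Lower Bound for Every Window Rule

Put $x_1=(1-10\gamma)x$, $z_-=a/\delta$ and $z_+=(1+x_1)z_-$. Define a deterministic path $z(t)$ in three phases.

1. It stays at $z_-$ for a time $aL/\delta^2$.
2. It solves $z'=\delta-a/z+\gamma\delta x_1/(1+x_1)$ until it reaches $z_+$.
3. It stays at $z_+$ for a time $\gamma z_+/\delta$.

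Define $u$ by (2) during these phases, and let $u=0$ afterwards. The total duration is $O(\delta^{-2})$, and $0\le u=O(\delta)$. In the second phase $u\le2z'$, so there $\frac12\int u^2dt\le2\int z'\,dz$. Using $x_1^2/(1+x_1)\le2\varphi(x_1)$ and the convexity of $\varphi$, we get

$$\frac12\int u^2dt\le2a\varphi(x_1)+\frac{5\gamma a x_1^2}{2(1+x_1)}\le(1+3\gamma)(1-10\gamma)\frac{\nu h^2L}{N}. \tag{7}$$

**Lemma 3.** For small $\delta$, there is a law for the traffic of one ONU whose mean data rate at each time $t$ is at least $\lambda+u(t)/h$, and whose density with respect to the disciplined law lies in $[\gamma,\,2\varepsilon^{\gamma-1}]$.

*Proof.* Put $\vartheta(t)=u(t)/((1-\gamma)^2h\lambda\nu)$. With probability $\gamma$, the ONU behaves as a disciplined one. Otherwise it multiplies the arrival intensity of packets of length $s$ by $1+\vartheta(t)s$. It does so until the likelihood ratio of this change first reaches $e^{(1-\gamma)L}=\varepsilon^{\gamma-1}$, and is disciplined from then on. Each jump multiplies the ratio by $1+O(\delta)\le2$, so the density has the stated range.

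Under the changed intensity without stopping, the log-likelihood ratio is the sum of a nondecreasing deterministic function and a martingale. For $v\ge0$ we have $(1+v)\ln(1+v)-v\le v^2/2$ and $(1+v)\ln^2(1+v)\le v^2$. By (7), the deterministic part is therefore at most

$$\frac{\lambda\nu}2\int\vartheta^2dt\le\frac{(1+3\gamma)(1-10\gamma)}{\rho(1-\gamma)^4}L\le(1-2\gamma)L,$$

and the martingale has variance at most $2L$. By Kolmogorov's inequality, stopping has probability at most $2/(\gamma^2L)\le\gamma$. The mean excess data rate is thus at least $(1-\gamma)^2\lambda\nu\vartheta(t)=u(t)/h$. ∎

**Theorem 1.** Assume A1–A4. Let $0<\gamma\le1/100$, $1\le h\le\varepsilon_0(\gamma)N$ and $G>0$. Then

$$\liminf_{\rho\to1}\,(1-\rho)W^*\ge a+(1-11\gamma)P-23hG .$$

The bound also holds for rules that know all future arrivals.

*Proof.* Fix a rule with guaranteed delay $W$. Choose $\mathcal B$ uniformly among the sets of size $h$. Let its members follow the law of Lemma 3, independently of each other and of the disciplined traffic.

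Let $\pi_i$ be the conditional probability that $i\in\mathcal B$, given all arrivals at all times. Then $\sum_i\pi_i=h$. Exchanging a member of a candidate set for a nonmember changes the conditional probability of that set by a factor of at most $2\varepsilon^{\gamma-1}/\gamma$. Summing over the exchanges that remove $i$ gives $(N-h)\pi_i\le(2\varepsilon^{\gamma-1}/\gamma)\,h(1-\pi_i)$. Hence

$$\pi_i\le\kappa:=4\varepsilon^\gamma/\gamma .$$

Given the arrivals, the backlogs are independent of $\mathcal B$. Since $(N-h)\lambda\le1$, definition (3) implies $W\ge E[Q(t)-\sum_i\pi_iQ_i(t)]$ for every $t$.

Apply Lemma 2 to each frame $I_k$ within the three phases, with $z=z(k\tau)$, and call the resulting variables $b_k$ and $\chi_k$. The joint law of the arrivals has a density, bounded independently of $\delta$, with respect to the law of $N$ disciplined ONUs. Irregular frames are therefore negligible, and (5) holds for $E[b_k]$ and $E[\chi_k]$.

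Let $q_k=E[Q(k\tau)]$. The mean backlog decreases at a rate of at most $\delta$, so

$$W\ge(1-\kappa)q_k,\qquad W\ge q_k-\delta\tau-E[b_k]. \tag{8}$$

Moreover, $q_{k+1}-q_k\ge\int_{I_k}(u-\delta)\,dt+E[\Gamma(I_k)]$. Subtracting (2), we find that $\Delta_k=q_k-z(k\tau)$ satisfies

$$\Delta_{k+1}\ge\Big(1-\frac{a\tau}{z(k\tau)^2}\Big)\Delta_k+\tau E[\chi_k]-o(\delta\tau). \tag{9}$$

Here $\Delta_0=-z_-$ and $E[\chi_k]\ge-o(\delta)$. The product of the contraction factors over the first phase tends to $e^{-L}=\varepsilon$. The errors over all three phases sum to $o(1/\delta)$. Thus, throughout the third phase,

$$\Delta_k\ge-\varepsilon z_+-o(1/\delta). \tag{10}$$

If $x_1\ge1$, the first part of (8) gives $\delta W\ge(1-\kappa)(1-\varepsilon)a(1+x_1)-o(1)$. This is at least $a+(1-11\gamma)P-o(1)$ once $\kappa+\varepsilon\le\gamma/2$.

Now let $x_1<1$, and suppose that $W\le(1-15\varepsilon)z_+$. In the third phase put $\Theta_k=\Delta_k+2\varepsilon z_+$. By (10), $\Theta_k\ge\varepsilon z_+/2$ for small $\delta$. The second parts of (5) and (8) give

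$$\frac{40\kappa z_+^2}{a}E[\chi_k]\ge\Delta_k+3\varepsilon z_+-o(1/\delta)\ge\Theta_k .$$

Substituting into (9) yields

$$\Theta_{k+1}\ge\Big[1+\frac{a\tau}{z_+^2}\Big(\frac1{40\kappa}-1\Big)\Big]\Theta_k .$$

The third phase lasts $\gamma z_+/\delta$, and $a/(\delta z_+)>1/2$. For $\kappa\le1/400$ and small $\delta$, it follows that $\Theta_k$ reaches at least

$$\tfrac12\varepsilon z_+\,e^{\gamma/(100\kappa)}=\tfrac12\varepsilon z_+\exp\big(\gamma^2\varepsilon^{-\gamma}/400\big).$$

This exceeds $2z_+$ when $\varepsilon_0$ is small. However, (8) gives $q_k\le2z_+$, and so $\Theta_k\le2z_+$, a contradiction.

Hence $\delta W>(1-15\varepsilon)a(1+x_1)$ for all small $\delta$, uniformly over rules. The theorem follows from $15\varepsilon\le\gamma$ and $\varepsilon a\le3hG/2$. ∎

## IV. Optimum Transmission Window Rule

The rule of this section keeps a counter for each ONU. In the approximation (2), $h$ times this counter is the extra backlog that would result if $h$ users behaved as this ONU does. The ONU is held back only when that hypothetical backlog exceeds about $P/\delta$.

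### A. A Leaky Bucket with a Variable Leak Rate

Define

$$\hat a=(1+5\varepsilon)a,\qquad\beta=\frac{\gamma\delta x}{1+x},\qquad\delta_1=\delta-\beta,\qquad y=\frac{(1-\gamma)\hat a}{\delta_1}.$$

The depth of the bucket and its surplus leak rate are

$$\sigma=\frac{(1+5\gamma)xy}{h},\qquad \ell(v)=(1-\gamma)\delta_1\frac{\min(v,\sigma)}{y+h\min(v,\sigma)}. \tag{11}$$

The function $\ell$ is concave and nondecreasing, with $\ell(0)=0$. Write $\ell_*=\ell(\sigma)$. The rule runs as follows at each ONU $i$.

- **Step 1:** The counter $U_i$ starts at 0 and increases by the length of each arriving packet. While positive, it decreases at rate $\lambda+\ell(U_i)$.
- **Step 2:** The amount $R_i=(U_i-\sigma)^+$ is held outside the gate. The admitted amount is $S_i=A_i-R_i$, which is nondecreasing. A packet passes the gate when $S_i$ covers it and all earlier packets.
- **Step 3:** Each REPORT requests all unsent packets that have passed the gate, and the OLT grants exactly this request.

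For a given attack, put

$$V=\sum_{i\in\mathcal B}\min(U_i,\sigma)\le h\sigma,\qquad R=\sum_{i\in\mathcal D}R_i,\qquad Y(t)=\sum_iS_i(t)-t+\Gamma(t).$$

Thus $Y$ is the admitted data that has not been sent. By Steps 1 and 2 and the concavity of $\ell$, every attack satisfies

$$\sum_{i\in\mathcal B}dS_i\le dV+\Big[h\lambda+(1-\gamma)\delta_1\frac{V}{y+V}\Big]dt. \tag{12}$$

Two lemmas are needed. The first shows that the attackers cannot raise the overhead much above the value in (2). The second shows that little disciplined data is held back. They are proved in Appendices A and B.

**Lemma 4.** Let $I$ be a subinterval of a frame that is regular for all disciplined ONUs. If $z\ge1/(2\delta)$ and $Y\ge z+V$ on $I$, then, uniformly in $z$ and $I$,

$$\Gamma(I)\le\hat a\int_I\frac{dt}{z+V(t)}+o(\delta\tau).$$

**Lemma 5.** Let $w(t)=\sup_{0\le s\le t}[R(s)-\beta(t-s)]$. For small $\delta$, we have $\sup_tE[w(t)]\le\gamma h\sigma$.

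### B. Optimum Guaranteed Delay

**Theorem 2.** Assume A1–A4. Let $0<\gamma\le1/100$, $1\le h\le\varepsilon_0(\gamma)N$ and $G>0$. The rule of Section IV-A satisfies

$$\limsup_{\rho\to1}\,(1-\rho)W\le a+(1+9\gamma)P+11hG+3\nu/\gamma .$$

*Proof.* We bound the backlog, on every sample path, by a process that depends only on the disciplined traffic. Put $\zeta=Y+R-V-w-y$. Since $w\ge R$,

$$Y\ge y+\zeta+V,\qquad\sum_{i\in\mathcal D}Q_i\le Y+R\le y+\zeta+h\sigma+w. \tag{13}$$

Let $\tilde A(t)=\sum_{i\in\mathcal D}(A_i(t)-\lambda t)$. The function $w(t)+\beta t$ is nondecreasing, so (12) gives

$$\zeta(t)-\zeta(s)\le\tilde A(s,t]+\Gamma(s,t]+\int_s^t\Big[(1-\gamma)\delta_1\frac V{y+V}-\delta_1\Big]dt'. \tag{14}$$

The integrand is negative. For $r>0$, the Cauchy–Schwarz inequality gives $1/(r+y+V)\le\gamma^2/r+(1-\gamma)^2/(y+V)$. Since $(1-\gamma)\hat a=\delta_1y$, we obtain

$$\frac{\hat a}{r+y+V}+(1-\gamma)\delta_1\frac V{y+V}-\delta_1\le\frac{\gamma^2\hat a}{r}-\gamma\delta_1. \tag{15}$$

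The right side does not involve the attackers. This cancellation is the reason for the choice (11).

In this proof, call a frame regular if it is regular for all disciplined ONUs. Define the i.i.d. variables $\xi_k=\tilde A(I_k)+2\tau\,\mathbf 1\{I_k\text{ is not regular}\}$. Define a Markov chain by $Z_0=1/\delta$ and

$$Z_{k+1}=\max\{1/\delta,\ F(Z_k)+\xi_k\},\qquad F(r)=r+\tau\Big(\frac{\gamma^2\hat a}r-\gamma\delta_1\Big)+\omega\delta\tau .$$

Here $0<\omega=o(1)$ is deterministic and large enough to cover the errors below.

We first record an estimate. Suppose that, in the closure of a regular frame, $\zeta(s)\le r$ for some $r\ge1/(2\delta)$. Then

$$\zeta(t)\le r+(N+1)\eta\quad\text{for all later $t$ in the frame.} \tag{16}$$

To see this, let $s'$ be the supremum of the times in $[s,t]$ at which $\zeta\le r$. By (13) and Lemma 4, $\Gamma(s',t]=O(\delta\tau)$. Applying (14) from such times arbitrarily close to $s'$ proves (16).

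We now show by induction that $\zeta(k\tau)\le Z_k$. This holds for $k=0$. For the inductive step, note that $F(r)\ge r-\delta\tau$, and put $r_k=Z_k-(2N+2)\eta$. There are three cases.

- If $I_k$ is not regular, (14) shows that $\zeta$ increases by at most $\tilde A(I_k)+\tau$, which suffices.
- If $I_k$ is regular and $\zeta\le r_k$ somewhere in it, then (16) gives $\zeta((k+1)\tau)\le Z_k-(N+1)\eta\le F(Z_k)+\xi_k$.
- Otherwise $Y\ge y+r_k+V$ on $I_k$. Lemma 4, (14) and (15) bound the increase of $\zeta$ by $\xi_k+\tau(\gamma^2\hat a/r_k-\gamma\delta_1)+o(\delta\tau)$. This suffices because $1/r_k-1/Z_k=o(\delta)$.

For $t\in I_k$, we use (16) on regular frames and (14) on the others, and obtain $E[\zeta(t)]\le E[Z_k]+o(1/\delta)$.

We bound $E[Z_k]$ by the arguments of Loynes [18] and Kingman [19]. For small $\delta$, $F$ is increasing on $[1/\delta,\infty)$. The chain starts at its lowest state, so it is stochastically increasing in $k$. Hence $\bar Z_k=Z_k-1/\delta$ satisfies

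$$E[\bar Z_k^2]\le E[\bar Z_{k+1}^2]\le E\big[(\bar Z_k+F(Z_k)-Z_k+\xi_k)^2\big].$$

We have $E[\xi_k]=o(\delta\tau)$, $E[\xi_k^2]\le(\nu+o(1))\tau$ and $F(Z_k)-Z_k=O(\delta\tau)$. Expanding the square gives

$$0\le2\gamma^2\hat a-2(\gamma\delta_1-o(\delta))E[\bar Z_k]+\nu+o(1).$$

It follows that, uniformly in $t$,

$$\delta\,E[y+\zeta(t)]\le1+\frac\delta{\delta_1}\Big(\hat a+\frac{\nu}{2\gamma}\Big)+o(1).$$

Finally, $\delta/\delta_1\le\min\{1+\gamma x,\ 1/(1-\gamma)\}$ and $\delta h\sigma\le(1+5\gamma)x\hat a$. By (13), Lemma 5 and $\nu\ge1$,

$$\delta\,E\Big[\sum_{i\in\mathcal D}Q_i(t)\Big]\le\hat a\big[1+(1+8\gamma)x\big]+2\nu/\gamma+o(1).$$

Divide by $(N-h)\lambda=(1-\varepsilon)\rho$. The theorem follows from $\hat a/(1-\varepsilon)\le(1+7\varepsilon)a$ and $\varepsilon a\le3hG/2$. ∎

Theorems 1 and 2 together give the main result.

**Theorem 3.** Assume A1–A4. Let $N$, $h\ge1$ and $G>0$ vary so that $h/N\to0$, $G$ is bounded and $P\to\infty$. Then both $\liminf_{\rho\to1}(1-\rho)W^*$ and $\limsup_{\rho\to1}(1-\rho)W^*$ equal

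$$a+(1+o(1))P,$$

where $o(1)$ is taken along the sequence. If $G$ is fixed, the condition $P\to\infty$ holds automatically, and

$$P\sim h\sqrt{\tfrac32\,\nu G\ln(N/h)} .$$

*Proof.* We have $\varphi(x)\le\min\{x,x^2/2\}$. Also $\varphi(s+s^2/2)\ge s^2/2$ for $s\ge0$, because $e^s\ge1+s+s^2/2$. Therefore

$$\max\{\Psi,\sqrt{2a\Psi}\}\le P\le\Psi+\sqrt{2a\Psi}. \tag{17}$$

Since $a\ge NG$, this gives $P\ge h\sqrt{\nu GL}$, and so $hG=o(P)$. Apply Theorems 1 and 2 with $\gamma$ fixed, and then let $\gamma\to0$. For fixed $G$ we have $\Psi/a\to0$, so $P\sim\sqrt{2a\Psi}\to\infty$. ∎

### C. Delay Performance of Gated-Limited Service

Let $W(M)$ be the guaranteed delay of gated-limited service, which sends at most $M$ reported packets per TW in order of arrival. The next theorem is proved in Appendix C.

**Theorem 4.** Assume A1–A4, and fix $1\le h<N$ and $G>0$. Put $q=\delta M/\rho$. For small $\delta$, $W(M)=\infty$ unless $q>G$. Uniformly over $M$ with $q>G$,

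$$
\begin{aligned}
(1-\rho)W(M)&\ge(1-o(1))\Big[\frac{(3N-2)q}2+\frac{hq}{2(q-G)}\Big]\\
&\ge(1-o(1))\Big(\sqrt{a-G/2}+\sqrt{h/2}\Big)^2 .
\end{aligned}
\tag{18}
$$

This has three consequences.

*1) Fixed limits are not optimum.* In the regime of Theorem 3, the heavy-traffic coefficient of the best fixed limit exceeds $a$ by at least $(1-o(1))(h/2+\sqrt{2ah})$. Since $\Psi=\nu\varepsilon Lh/2$, (17) shows that this is at least $(1-o(1))P/\sqrt{\nu\varepsilon L}$. For $h=1$ and fixed $G$, the excess is at least $(1-o(1))\sqrt{3NG}$, while $P\sim\sqrt{\frac32\nu G\ln N}$. For fixed $G$ this comparison concerns the excess only, since both expressions are small compared with $a$.

*2) With short guard times, the whole delay improves.* Let $NG$ be bounded and $h/N\to0$. By Theorems 1 and 2 and (17), the heavy-traffic coefficient of $W^*$ stays bounded if and only if $\Psi$ does. This is equivalent to

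$$h=O\big(\sqrt{N/\ln N}\big).$$

So this many malicious users, and no more, can be tolerated at a delay of the same order as in an unattacked M/G/1 queue. By (18), a fixed limit has a coefficient of at least $h/2$, and can tolerate only boundedly many.

*3) The window of [1] is too tight under attack.* For a fixed tail probability and subscribed rate $\lambda$, the rule recommended in [1] has $M=\rho G/\delta+O(\delta^{-1/2})$. Then $q-G=O(\sqrt\delta)$. By (18), one malicious user raises the delay to order at least $(1-\rho)^{-3/2}$.

## V. Conclusion

We have determined the price of isolation in a heavily loaded symmetric EPON, in the regime of Theorem 3. It is given by (1), which balances the backlog that the attackers can build against the evidence that they leave. A leaky bucket with a content-dependent leak rate attains it, and no fixed TW size does.

The heavy-traffic limit is taken before $h/N\to0$, and we have not optimized $\varepsilon_0$ or the constants. The optimum rule is tuned to $h$ and needs packet arrival times, so its counter belongs in the ONU. The attack of Theorem 1 has finite duration, so that theorem does not bound a long-run average delay. Optimum rules at moderate load, and rules that adapt to an unknown $h$, remain open.

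## Appendix A: Proof of Lemma 4

For $i\in\mathcal D$, the counter $U_i$ is the reflection at zero of $A_i(t)-\lambda t-\int_0^t\ell(U_i)\,ds$. Its increments within the frame are therefore at most $\eta+\ell_*\tau\le2\eta$ in absolute value. Hence $|S_i(s,t]-\lambda(t-s)|\le3\eta$ on the subintervals of $I$.

We first show that $Y$ cannot fall much in two cycles. Let $t\le s$ lie in $I$, with $t\in[T_{n-1},T_n]$ and $s\le T_{n+N-1}$. The rule leaves no time unused, so Lemma 1(a) gives $s-t\le Y(t)+NG$. Counting only the disciplined input,

$$Y(s)\ge Y(t)-(\varepsilon+\delta)(s-t)-3N\eta\ge(1-\varepsilon-o(1))Y(t).$$

Applying this twice, we get

$$Y(s)\ge(1-\varepsilon-o(1))^2\,Y(t)\qquad\text{for }s\in I,\ t\le s\le T_{n+2N-1}. \tag{19}$$

Discard the first $2N+1$ guard times that meet $I$, and let $s\in I$ lie in a later one. Let $m$ be the last completed slot of ONU $i$. That slot cleared every packet which had passed the gate by $T_{m-N}$, and $T_{m-N}\in I$. Hence ONU $i$ contributes at most $X_{\max}+S_i(T_{m-N},s]$ to $Y(s)$.

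A given time $t$ in slot $n$ belongs to the interval $(T_{m-N},s]$ only if $s$ lies in one of the slots $n,\dots,n+c_i(t)$. Sum the preceding bound over $i$, divide by $Y(s)$, and integrate over the guard times. With $\psi=1/(z+V)\ge1/Y$, inequality (19) gives

$$(1-o(1))\,\Gamma(I)\le\frac{G}{(1-\varepsilon)^2}\sum_i\int_I(c_i+1)\psi\,dS_i+O(1). \tag{20}$$

The process $V$ decreases only continuously, at a rate of at most $h(\lambda+\ell_*)\le1$. Since $\psi\le2\delta$, it follows that $\mathrm{TV}_I(\psi)=O(\delta^2\tau)$. By Lemma 1(c), $(c_i+1)\psi$ has total variation $O(\delta^2\tau+\delta\Gamma(I))$. Thus (4) yields

$$G\sum_{i\in\mathcal D}\int_I(c_i+1)\psi\,dS_i\le(a+G)\int_I\psi\,dt+o(\delta\tau)+o(1)\Gamma(I).$$

For the malicious ONUs we use $c_i+1\le2N$ and (12). The jumps of $V$ are upward and $\psi$ is evaluated after each jump, so $\int_I\psi\,dV\le\ln(1+h\sigma/z)=O(1)$. Since $\int_I\psi\,dt=O(\delta\tau)$,

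$$G\sum_{i\in\mathcal B}\int_I(c_i+1)\psi\,dS_i\le2hG\int_I\psi\,dt+o(\delta\tau).$$

Insert both estimates into (20). The lemma follows because $(a+3hG)/(1-\varepsilon)^2\le\hat a$ for $\varepsilon\le1/20$. ∎

## Appendix B: Proof of Lemma 5

Define

$$\Lambda(v)=\frac{2(1-\gamma)}{\lambda\nu}\int_0^v\ell(s)\,ds,\qquad g(v)=\int_0^v\big(e^{\Lambda(s)}-1\big)ds,$$

and put $\Lambda_*=\Lambda(\sigma)$ and $\theta=\Lambda'(\sigma)$. By (1), (11) and the convexity of $\varphi$,

$$\Lambda_*=\frac{2(1-\gamma)^3\,\hat a\,\varphi((1+5\gamma)x)}{\lambda\nu h^2}\ge(1-\gamma)^3(1+5\gamma)L\ge(1+\gamma)L. \tag{21}$$

Note that $\Lambda_*$ stays bounded as $\delta\to0$.

Since $\ell$ is concave and nondecreasing, $\Lambda_*\le\theta\sigma\le2\Lambda_*$. For $v\le\sigma$ we have $g(v)\le ve^{\Lambda(v)}$ and $v\le\sigma\ell(v)/\ell_*$. For $v>\sigma$ we have $g(v)\le\sigma e^{\Lambda_*}+e^{\Lambda(v)}/\theta$. In both cases,

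$$g(v)\le2\sigma\,\ell(v)e^{\Lambda(v)}/\ell_* . \tag{22}$$

Let $\mathcal L$ be the generator of a disciplined counter. Since $g'(0)=0$ and $g''$ is nondecreasing,

$$
\begin{aligned}
\mathcal Lg(v)&=\lambda E[g(v+X)-g(v)]-(\lambda+\ell(v))g'(v)\\
&\le(1-\gamma)\,\ell(v+X_{\max})\,e^{\Lambda(v+X_{\max})}-\ell(v)\big(e^{\Lambda(v)}-1\big).
\end{aligned}
$$

The shift by $X_{\max}$ changes $\Lambda$ by $O(\delta)$. It changes $\ell$ by $O(\delta^2)$ if $v\le\sigma$, and not at all otherwise. Hence, for small $\delta$, (22) gives

$$\mathcal Lg\le2\ell_*-\frac\gamma2\,\ell e^{\Lambda}\le2\ell_*-\frac{\gamma\ell_*}{4\sigma}g .$$

Dynkin's formula applies because $U_i\le A_i$ and $g$ grows at most exponentially. It shows that $E[g(U_i(t))]\le8\sigma/\gamma$ for all $t$, and that $g(U_i(t))-2\ell_*t$ is a supermartingale. On any time interval of length at most $\sigma/\ell_*$, the maximal inequality therefore gives $\Pr\{\sup g(U_i)\ge c\}\le10\sigma/(\gamma c)$.

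We have $\Lambda'\le\theta$ and $\Lambda(\sigma+r)=\Lambda_*+\theta r$ for $r\ge0$. Integrating over $[\sigma+r-1/\theta,\ \sigma+r]$ gives $g(\sigma+r)\ge e^{\Lambda_*+\theta r}/(4\theta)$, provided $e^{\Lambda_*}\ge9$. On such a time interval we thus have, for $r>0$,

$$\Pr\{\sup R_i\ge r\}\le\frac{80}{\gamma}\Lambda_*e^{-\Lambda_*}e^{-\theta r}\le\varepsilon e^{-\theta r}.$$

The last step uses (21) and the smallness of $\varepsilon_0$. It follows that $E[\exp(\frac\theta2\sup R_i)]\le1+\varepsilon$. The disciplined counters are independent, so $E[\exp(\frac\theta2\sup R)]\le e^h$.

Cover $[0,t]$, going backwards from $t$, by intervals of length $\sigma/\ell_*$. From (11), $\beta/\ell_*\ge\gamma/2$, and so $\theta\beta\sigma/(2\ell_*)\ge\gamma L/4\ge1$. Summing over these intervals,

$$E\big[e^{\theta w(t)/2}\big]\le\sum_{j\ge0}e^{h-j}\le e^{h+1}.$$

By Jensen's inequality, $E[w(t)]\le2(h+1)/\theta\le4h\sigma/L\le\gamma h\sigma$. ∎

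## Appendix C: Proof of Theorem 4

Let each malicious ONU receive enough packets of length 1 to report at least $M$ in every cycle.

Consider a slot $n$ of a disciplined ONU. Let $C_n=T_n-T_{n-N}$, and let $\alpha_n$ be the number of packets that arrive at this ONU during that cycle. Given the slot lengths up to slot $n$ and the earlier counts, $\alpha_n$ is Poisson with mean $\lambda C_n$. The number of packets granted and the number left over are

$$K_{n+N}=\min\{M,\ B_{n-N}+\alpha_n\},\qquad B_n=(B_{n-N}+\alpha_n-M)^+ .$$

Generate each $\alpha_n$ as a Poisson quantile of an independent uniform variable. Give each slot its own i.i.d. sequence of packet lengths. Then all counts and slot lengths are nondecreasing functions of independent variables and of the initial state.

By Loynes' construction [18], the system started empty increases to a regime that is stationary and ergodic from cycle to cycle. By Harris' inequality [20], any two of its counts and slot lengths are nonnegatively correlated. Packets not yet in service have mean length 1, independently of the past. Hence the ergodic theorem and Fatou's lemma bound $(N-h)\lambda W(M)$ from below by the time-average number of waiting disciplined packets in this regime. We may therefore assume $E[B_n]<\infty$.

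Let $c=E[C_n]$ and $\mu=E[K_n]=\lambda c$. Then $c=NG+hM+(N-h)\mu$, which gives

$$c=\frac{NG+hM}{\delta+\rho\varepsilon},\qquad d:=M-\mu=\frac{\rho(q-G)}{\delta+\rho\varepsilon}. \tag{23}$$

Since $d\ge0$, we have $q\ge G$. Thus $M\to\infty$ and $\mu=(1+o(1))M$, uniformly in $M$.

In the cycle after $T_n$, the $B_n$ leftover packets wait throughout. The $K_{n+N}$ granted packets wait at least until their TW begins, a time with mean $c-\mu$. The new arrivals accumulate a mean waiting time of $\lambda E[C_n^2]/2\ge\lambda c^2/2$. By the nonnegative correlations,

$$W(M)\ge\frac1\lambda\min_nE[B_n]+\Big(\frac32-\lambda\Big)c, \tag{24}$$

where the minimum is over the disciplined slots.

To bound $E[B_n]$, put $D_n=M-K_{n+N}$. Then $E[D_n]=d$, $B_nD_n=0$ and $B_n-D_n=B_{n-N}+\alpha_n-M$. Square this identity. The difference $B_n^2-B_{n-N}^2$ is integrable, and has mean zero by stationarity. Using $E[B_{n-N}C_n]\ge cE[B_n]$, we obtain

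$$E[D_n^2]\ge-2d\,E[B_n]+\mu+E[(M-\lambda C_n)^2].$$

On the other hand, with $\xi=\lambda C_n-\alpha_n$,

$$D_n^2\le D_n(M-\alpha_n)\le\tfrac12D_n^2+\tfrac12(M-\lambda C_n)^2+D_n\xi .$$

Together these give $2d\,E[B_n]\ge\mu-2E[D_n\xi]$.

Since $D_n\le M$ and $\lambda C_n\le G+MX_{\max}$, the Poisson lower-tail bound gives $E[D_n\xi]\le dM^{2/3}+o(1)$. Hence $d>0$ for small $\delta$, that is, $q>G$, and

$$E[B_n]\ge(1-o(1))\frac M{2d}-M^{2/3}.$$

Substitute this into (24), and use $d\le(q-G)/\varepsilon$ from (23). This proves the first inequality of (18). Minimizing over $q>G$ gives the second. ∎

## References

[1] H. Huang, T. Ye, T. T. Lee, and W. Hu, "Optimum transmission window for EPONs with gated-limited service," arXiv:1705.09433, 2017.

[2] G. Kramer, B. Mukherjee, and G. Pesavento, "IPACT: A dynamic protocol for an Ethernet PON (EPON)," *IEEE Commun. Mag.*, vol. 40, 2002.

[3] S. Bharati and P. Saengudomlert, "Analysis of mean packet delay for dynamic bandwidth allocation algorithms in EPONs," *J. Lightw. Technol.*, vol. 28, 2010.

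[4] O. J. Boxma and W. P. Groenendijk, "Pseudo-conservation laws in cyclic-service systems," *J. Appl. Probab.*, vol. 24, 1987.

[5] E. G. Coffman, A. A. Puhalskii, and M. I. Reiman, "Polling systems in heavy traffic: A Bessel process limit," *Math. Oper. Res.*, vol. 23, 1998.

[6] S. C. Borst, O. J. Boxma, and H. Levy, "The use of service limits for efficient operation of multistation single-medium communication systems," *IEEE/ACM Trans. Netw.*, vol. 3, 1995.

[7] M. Boon and E. Winands, "Heavy-traffic analysis of k-limited polling systems," arXiv:1408.0149, 2014.

[8] T. M. M. Meyfroyt, M. A. A. Boon, S. C. Borst, and O. J. Boxma, "Performance of large-scale polling systems with branching-type and limited service," *Perform. Eval.*, vol. 133, 2019.

[9] A. Demers, S. Keshav, and S. Shenker, "Analysis and simulation of a fair queueing algorithm," in *Proc. ACM SIGCOMM*, 1989.

[10] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: The single-node case," *IEEE/ACM Trans. Netw.*, vol. 1, 1993.

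[11] D. D. Clark, S. Shenker, and L. Zhang, "Supporting real-time applications in an integrated services packet network: Architecture and mechanism," in *Proc. ACM SIGCOMM*, 1992.

[12] J. S. Turner, "New directions in communications (or which way to the information age?)," *IEEE Commun. Mag.*, vol. 24, 1986.

[13] F. M. Guillemin, N. Likhanov, R. R. Mazumdar, and C. Rosenberg, "Extremal traffic and bounds for the mean delay of multiplexed regulated traffic streams," in *Proc. IEEE INFOCOM*, 2002.

[14] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Fundamental limits of covert packet insertion," arXiv:1903.11640, 2019.

[15] B. Jiang, P. Nain, and D. Towsley, "Covert cycle stealing in a single FIFO server," arXiv:2003.05135, 2020.

[16] I. Diakonikolas and D. M. Kane, *Algorithmic High-Dimensional Robust Statistics*. Cambridge Univ. Press, 2023.

[17] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

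[18] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[19] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[20] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
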